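# Limits of the alternating extragradient method and a convergence criterion for monotone two-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating extragradient method (AEM) of Bonettini and Ruggiero solves smooth convex–concave saddle-point problems with three partial gradients per iteration, one fewer than the extragradient method. We ask whether this saving extends to monotone two-player games. We construct a smooth monotone game with an $L$-Lipschitz field on which AEM stays away from the unique equilibrium, from an open set of starting points, for every constant stepsize and every stepsize sequence bounded by $2/L$. With such stepsizes, it can need order $\kappa^2$ iterations on strongly monotone games of condition number $\kappa$, and this order is sharp. We then consider one-step schemes with a blockwise second-order expansion. Up to one borderline case, we determine which of them converge, for small constant stepsizes, on all unconstrained smooth monotone games whose Jacobian is nonsingular at the equilibrium. Among explicit schemes three partial gradients are necessary and sufficient, and one reflection repairs AEM. Finally, AEM can fail on a convex–concave problem if its primal step is split into two Gauss–Seidel blocks.

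## 1. Introduction

Many equilibrium problems involve two groups of variables, $x\in\mathbb R^n$ and $y\in\mathbb R^m$, each chosen to minimize its own loss, $f_1(x,y)$ or $f_2(x,y)$. Setting $z=(x,y)$, the optimality conditions are

$$\Phi(z)=(\Phi_1(z),\Phi_2(z))\equiv(\nabla_xf_1(z),\nabla_yf_2(z))=0. \tag{1}$$

The game is *monotone* if $\Phi$ is a monotone map [3]. Convex–concave saddle-point problems, such as the primal–dual forms of total variation models, are the zero-sum case $f_1=-f_2$.

If $\Phi$ is monotone, is $L$-Lipschitz and has a zero, the extragradient method converges for every stepsize below $1/L$ [2]. It computes four partial gradients per iteration. Building on work of Antipin [4], Bonettini and Ruggiero [1] exploit the product structure to compute only three. In the notation (1) and without constraints, their method AEM reads

$$
\begin{aligned}
\bar y^{(k)}&=y^{(k)}-\alpha_k\Phi_2(x^{(k)},y^{(k)}),\\
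x^{(k+1)}&=x^{(k)}-\alpha_k\Phi_1(x^{(k)},\bar y^{(k)}),\\
y^{(k+1)}&=y^{(k)}-\alpha_k\Phi_2(x^{(k+1)},y^{(k)}).
\end{aligned} \tag{2}
$$

For smooth convex–concave problems with a saddle point, Theorem 1 of [1] gives convergence when the stepsizes lie in an interval $[\alpha_{min},\alpha_{max}]\subset(0,\infty)$ and pass the test

$$1-2\alpha_kA_k-2\alpha_k^2B_k^2\ge\epsilon,\qquad 1-2\alpha_kC_k\ge\epsilon. \tag{3}$$

Here $\epsilon\in(0,1)$, and $A_k,B_k,C_k\le L$ are difference quotients of the partial gradients.

This result cannot hold for all monotone maps, since (2) is the explicit Euler method for a rotation acting on $x$ alone. Games exclude that example, because $\Phi_1$ is a gradient in $x$ and $\Phi_2$ is a gradient in $y$. Monotone games are therefore the natural class in which to seek an extension.

The benefits of alternation have been established for bilinear games [5] and for strongly convex–strongly concave problems [6, 7]. Sequential methods for general monotone problems use further ingredients, such as an implicit step [8] or a correction involving the full operator [9]. The negative results closest to ours concern the plain alternating gradient method on bilinear problems [1, 10], ADMM on a linear problem with three blocks [11], and games that are not monotone [12, 13]. We know of no earlier counterexample to (2) among monotone games. Indeed, we shall see that (2) converges for small stepsizes whenever $\Phi$ is the affine, nonsingular field of a monotone game, so a counterexample of the kind constructed here must be nonlinear.

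The aim of this paper is to exhibit this nonlinear obstruction and to identify the schemes that avoid it. We expand a scheme to second order in the stepsize. This device comes from backward error analysis [14] and has been applied to games in [15, 16]. Our contributions are the counterexample, the convergence criterion and their consequences.

Section 2 describes the class of schemes. The criterion is proved in Section 3. In Section 4 we derive lower bounds for AEM, a convergent variant of the same cost, and a convex–concave counterexample with two primal blocks. Section 5 contains the conclusions.

## 2. Two-player formulation

The losses are of class $C^3$ on the whole space. We denote by $J=(J_{jl})_{j,l=1,2}$ the Jacobian of $\Phi$ and set

$$P=\tfrac12(J+J^T),\qquad E=\mathrm{diag}(I_n,-I_m).$$

Monotonicity means $P\succeq0$. Since $J_{11}$ and $J_{22}$ are symmetric, $J-P$ has zero diagonal blocks. Hence

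$$EJ+JE=EP+PE. \tag{4}$$

A monotone game is *regular* if it has an equilibrium $z^*$ with $J(z^*)$ nonsingular. This equilibrium is unique, because it is isolated and the zero set of a continuous monotone map is convex.

For a real $2\times2$ matrix $p$, let $J_p$ be the matrix with blocks $p_{jl}J_{jl}$. We say that a one-step scheme $z^{(k+1)}=T_{\alpha_k}(z^{(k)})$ has *type $p$* if, for every game,

$$T_\alpha(z)=z-\alpha\Phi(z)+\alpha^2J_p(z)\Phi(z)+O(\alpha^3\|\Phi(z)\|) \tag{5}$$

as $\alpha\to0$, uniformly on bounded sets. Thus $p_{jl}$ is the number of steps by which player $j$ anticipates variable $l$. We define

$$\sigma=p_{12}+p_{21},\qquad \Delta=p_{12}+p_{21}-p_{11}-p_{22}.$$

An *explicit scheme with $N$ partial gradients* is given by indices $j_1,\dots,j_N\in\{1,2\}$ and fixed scalars $a_{rt}$, $b_r$, through

$$g_r=\Pi_{j_r}\Phi\Big(z-\alpha\sum_{t<r}a_{rt}g_t\Big),\qquad T_\alpha(z)=z-\alpha\sum_{r=1}^Nb_rg_r. \tag{6}$$

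Here $\Pi_j$ is the projector onto block $j$, and $\sum_{r:\,j_r=j}b_r=1$ for $j=1,2$. By induction, $g_r=\Pi_{j_r}\Phi(z)+O(\alpha\|\Phi(z)\|)$. Inserting this in (6) and using Taylor's formula gives (5), with

$$p_{jl}=\sum_{r:\,j_r=j}\ \sum_{t<r:\,j_t=l}b_ra_{rt}. \tag{7}$$

The constant in the remainder depends only on the coefficients and on local bounds for $\Phi$ and its first two derivatives.

**Table 1.** Types of some known schemes. The matrix $J_o$ is $J$ with its diagonal blocks set to zero.

| Scheme | $(p_{11},p_{12},p_{21},p_{22})$ | $\sigma$ | $\Delta$ |
|---|---|---|---|
| Gradient method | $(0,0,0,0)$ | 0 | 0 |
| Extragradient method [2] | $(1,1,1,1)$ | 2 | 0 |
| Alternating gradient method, $y$ first | $(0,1,0,0)$ | 1 | 1 |
| AEM | $(0,1,1,0)$ | 2 | 2 |
| Prediction [17]: $y^+=y-\alpha\Phi_2(z)$, $x^+=x-\alpha\Phi_1(x,2y^+-y)$ | $(0,2,0,0)$ | 2 | 2 |
| LookAhead [18]: $z^+=z-\alpha(I-\alpha J_o)\Phi$ | $(0,1,1,0)$ | 2 | 2 |
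| Competitive gradient descent [19]: $z^+=z-\alpha(I+\alpha J_o)^{-1}\Phi$ | $(0,1,1,0)$ | 2 | 2 |

## 3. A convergence criterion

We call a scheme *universally convergent* if, for every regular monotone game and every starting point, there is $\bar\alpha>0$ such that the iterates tend to the equilibrium for every constant stepsize $\alpha\in(0,\bar\alpha]$. The threshold may depend on the game and on the starting point.

**Theorem 1** *Let a scheme have type $p$, with $(\Delta,\sigma)\ne(0,1)$. It is universally convergent if and only if $\Delta=0$ and $\sigma>1$, that is,*

$$p_{11}+p_{22}=p_{12}+p_{21}>1.$$

We prove sufficiency in Section 3.1 and necessity in Sections 3.2 and 3.3. The letter $C$ denotes constants that may change from line to line. They do not depend on the stepsize or on the point in the ball under consideration.

### 3.1. Convergence Analysis

Consider a monotone game with an equilibrium, which we move to the origin. We set

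$$\psi=\langle\Phi,z\rangle\ge0,\qquad \pi=\langle P\Phi,\Phi\rangle\ge0,\qquad e=\langle E\Phi,\Phi\rangle,$$

$$\varrho=\|z\|(\sqrt\psi+\sqrt\pi)+\|\Phi\|\,\|Pz\|.$$

**Lemma 3.1** *On every ball we have $\|Pz\|^2\le C\|z\|\sqrt\psi$ and*

$$\langle J\Phi,z\rangle=-\|\Phi\|^2+O(\varrho),\quad \langle JE\Phi,z\rangle=-e+O(\varrho),\quad \langle EJ\Phi,z\rangle=e+O(\varrho). \tag{8}$$

*Proof.* The function $\psi$ is nonnegative and of class $C^2$. For $M$ large enough, Taylor's formula gives

$$0\le\psi(z-\nabla\psi(z)/M)\le\psi(z)-\|\nabla\psi(z)\|^2/(2M)$$

on the ball. Thus $\|\nabla\psi\|\le C\sqrt\psi$, which is Glaeser's inequality [20].

Now $J^Tz=\nabla\psi-\Phi$ and $\|\Phi\|\le C\|z\|$. Taking the scalar product of $J^Tz$ with $\Phi$ and with $E\Phi$ proves the first two relations in (8). By (4),

$$\langle EJ\Phi,z\rangle=-\langle JE\Phi,z\rangle+\langle P\Phi,Ez\rangle+\langle E\Phi,Pz\rangle.$$

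Since $P\succeq0$, we have $\|P\Phi\|^2\le C\pi$, and the third relation follows. Finally,

$$\|Pz\|^2\le C\langle Pz,z\rangle=C(\langle\nabla\psi,z\rangle-\psi)\le C\|z\|\sqrt\psi.\qquad\square$$

For $\eta>0$ we define

$$W_\alpha(z)=\tfrac12\|z\|^2+\tfrac\eta2\|\Phi(z)\|^2+\alpha\Theta(z),$$

$$\Theta(z)=\tfrac{p_{12}-p_{21}}4\langle E\Phi(z),z\rangle-\tfrac\Delta2\langle J_{11}(0)x,x\rangle.$$

**Lemma 3.2** *Assume that $\sigma>1$ and that either $\Delta=0$ or $\Phi$ is affine. For every $R>0$ there are $\eta,C>0$ such that, for all sufficiently small $\alpha$,*

$$\tfrac14\|z\|^2\le W_\alpha(z)\le\tfrac34\|z\|^2\qquad\text{if }\|z\|\le3R, \tag{9}$$

*and, if $\|z\|\le2R$, the point $z^+=T_\alpha(z)$ satisfies $\|z^+\|\le3R$ and*

$$W_\alpha(z^+)\le W_\alpha(z)-\tfrac{\sigma-1}4\alpha^2\|\Phi(z)\|^2+C\alpha^3\|z\|^2. \tag{10}$$

*Proof.* Since $\|\Phi\|\le C\|z\|$ and $|\Theta|\le C\|z\|^2$, both (9) and the bound on $z^+$ hold for small $\eta$ and $\alpha$.

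Put $a=(p_{12}-p_{22})/2$ and $b=(p_{21}-p_{22})/2$. Comparing the four blocks, we find

$$J_p=\tfrac\sigma2J+aEJ+bJE-\Delta\,\mathrm{diag}(J_{11},0).$$

From (5) and (8) we obtain

$$
\begin{aligned}
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2
&=-\alpha\psi+\alpha^2\big(\tfrac12\|\Phi\|^2+\langle J_p\Phi,z\rangle\big)+O(\alpha^3\|z\|^2)\\
&=-\alpha\psi-\tfrac{\sigma-1}2\alpha^2\|\Phi\|^2+\alpha^2\big[(a-b)e-\Delta\langle J_{11}(z)\Phi_1,x\rangle\big]\\
&\qquad+O(\alpha^2\varrho+\alpha^3\|z\|^2).
\end{aligned}
$$

Moreover, $\Phi(z^+)=\Phi-\alpha J\Phi+O(\alpha^2\|\Phi\|)$. Therefore

$$\tfrac12\|\Phi(z^+)\|^2-\tfrac12\|\Phi\|^2=-\alpha\pi+O(\alpha^2\|\Phi\|^2),$$

and the increment of $\langle E\Phi,z\rangle$ is $-\alpha(e+\langle EJ\Phi,z\rangle)+O(\alpha^2\|z\|^2)$. Using (8) and $a-b=(p_{12}-p_{21})/2$, we get

$$\Theta(z^+)-\Theta(z)=-\alpha\big[(a-b)e-\Delta\langle J_{11}(0)\Phi_1,x\rangle\big]+O(\alpha\varrho+\alpha^2\|z\|^2).$$

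By assumption $\Delta J_{11}(z)=\Delta J_{11}(0)$, so the two square brackets cancel in the increment of $W_\alpha$. Hence

$$W_\alpha(z^+)-W_\alpha(z)\le-\alpha\psi-\eta\alpha\pi-\big(\tfrac{\sigma-1}2-C\eta\big)\alpha^2\|\Phi\|^2+C\alpha^2\varrho+C\alpha^3\|z\|^2,$$

with $C$ independent of $\eta$. We fix $\eta$ so that also $C\eta\le(\sigma-1)/8$. Young's inequality and the bound on $\|Pz\|^2$ give

$$
\begin{aligned}
C\alpha^2\varrho&\le\tfrac{\sigma-1}8\alpha^2\|\Phi\|^2+C'\alpha^2\|z\|(\sqrt\psi+\sqrt\pi)\\
&\le\tfrac{\sigma-1}8\alpha^2\|\Phi\|^2+\alpha\psi+\eta\alpha\pi+C''\alpha^3\|z\|^2.
\end{aligned}
$$

This proves (10). $\square$

**Theorem 2** *Consider a monotone game with an equilibrium $z^*$ and a scheme of type $p$ with $\sigma>1$. Assume that either $\Delta=0$ or $\Phi$ is affine. For every $R>0$ there is $\bar\alpha>0$ such that, if $\|z^{(0)}-z^*\|\le R$, the iterates converge to an equilibrium in each of the following cases:*

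i) *the game is regular and $\alpha_k=\alpha\le\bar\alpha$, in which case the convergence is linear;*

ii) *the game is regular, $\Delta=0$, $p_{12}=p_{21}$, $\alpha_k\le\bar\alpha$ and $\sum_k\alpha_k^2=\infty$;*

iii) *$\{\alpha_k\}$ is nonincreasing, $\sum_k\alpha_k^2=\infty$ and $\alpha_0+\sum_k\alpha_k^3\le\bar\alpha$.*

*Proof.* Take $z^*=0$ and write $W_k=W_{\alpha_k}(z^{(k)})$.

In cases i) and ii) the function $W_{\alpha_k}$ does not depend on $k$. Regularity and compactness give $\|\Phi(z)\|\ge c\|z\|$ for $\|z\|\le2R$, with $c>0$. For small $\bar\alpha$, (9) and (10) then yield $W_{k+1}\le(1-c'\alpha_k^2)W_k$ with $c'>0$, as long as $\|z^{(k)}\|\le2R$. By (9) and induction the latter bound always holds, and the claims follow.

In case iii) put $\epsilon_k=\alpha_k^3+\alpha_k-\alpha_{k+1}$, so that $\sum_k\epsilon_k\le\bar\alpha$. From (9), (10) and $|\Theta|\le C\|z\|^2$ we get

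$$W_{k+1}\le \exp(C\epsilon_k)W_k-\tfrac{\sigma-1}4\alpha_k^2\|\Phi(z^{(k)})\|^2.$$

If $\exp(C\bar\alpha)\le4/3$, induction gives $\|z^{(k)}\|\le2\|z^{(0)}\|$ for all $k$, and then $\sum_k\alpha_k^2\|\Phi(z^{(k)})\|^2<\infty$. Thus a subsequence $z^{(k_j)}$ tends to an equilibrium $\bar z$.

We repeat the argument with centre $\bar z$, starting at the index $k_j$. The smallness condition on the stepsizes holds for large $j$. We obtain $\|z^{(k)}-\bar z\|\le2\|z^{(k_j)}-\bar z\|$ for $k\ge k_j$, so the whole sequence tends to $\bar z$. $\square$

### 3.2. Test Problems

We identify $\mathbb R^2$ with $\mathbb C$, with scalar product $\langle a,b\rangle=\mathrm{Re}(a\bar b)$. In this subsection a bar denotes complex conjugation. For $x,y\in\mathbb C$ we use the orthonormal coordinates

$$u=(x+y)/\sqrt2,\qquad w=(x-y)/\sqrt2.$$

The construction rests on the quartic polynomial

$$\phi_0(u,w)=\tfrac12|w|^2+\tfrac12q(w\bar u),\qquad q(\zeta)=\tfrac1{15}\big(2|\zeta|^2+\mathrm{Im}(\zeta^2)\big).$$

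The quadratic form $q$ has eigenvalues $1/15$ and $1/5$, and its bilinear form satisfies $q(1,\mathrm i)=1/15$. We can write $\phi_0=\frac12\langle G(u)w,w\rangle$, where $G(u)$ is the real symmetric operator defined by

$$\langle G(u)a,b\rangle=\langle a,b\rangle+q(a\bar u,b\bar u).$$

In particular,

$$G(u)\succeq I,\qquad \langle G(u)(\mathrm iu),u\rangle=|u|^4/15. \tag{11}$$

The second relation says that $G(u)$ turns the tangent vector $\mathrm iu$ outwards at every point of a circle centred at the origin.

**Lemma 3.3** *There is a convex $C^\infty$ function $\phi$ on $\mathbb C^2$, invariant under $z\mapsto e^{\mathrm it}z$, such that*

i) *$\phi=\phi_0$ for $\|z\|^2\le3/4$, and $\phi=16\|z\|^2-13$ for $\|z\|\ge1$;*

ii) *$\langle\nabla_w\phi,w\rangle\ge|w|^2$ and $|\nabla_w\phi|\le32|w|$ everywhere.*

*Proof.* We first show that $\phi_0$ is convex for $|u|\le1$. Along the line $(u+ta,w+tb)$, the derivatives of $\zeta=w\bar u$ at $t=0$ are $\zeta'=w\bar a+b\bar u$ and $\zeta''=2b\bar a$. Since $|w||a|\le|\zeta'|+|b|$, we have

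$$|q(\zeta,\zeta'')|\le\tfrac25|w||a||b|\le\tfrac25|b|(|\zeta'|+|b|).$$

The second derivative of $\phi_0$ along the line is therefore

$$|b|^2+q(\zeta')+q(\zeta,\zeta'')\ \ge\ \tfrac35|b|^2+\tfrac1{15}|\zeta'|^2-\tfrac25|b||\zeta'|=\tfrac1{15}(|\zeta'|-3|b|)^2\ge0.$$

We extend $\phi_0$ by a standard smoothed maximum. Let $\chi$ be a convex $C^\infty$ function with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$, so that $0\le\chi'\le1$. With $\Lambda=16\|z\|^2-13$, set $\phi=\phi_0+\chi(\Lambda-\phi_0)$ in the unit ball and $\phi=\Lambda$ outside.

In the unit ball $0\le\phi_0\le1$. Hence $\phi=\phi_0$ for $\|z\|^2\le3/4$ and $\phi=\Lambda$ near the unit sphere, which proves smoothness and i). Inside the ball the Hessian of $\phi$ is $(1-\chi')\nabla^2\phi_0+32\chi'I$ plus a positive semidefinite term of rank at most one, so $\phi$ is convex. There we also have $\nabla_w\phi=((1-\chi')G(u)+32\chi'I)w$, which gives ii). $\square$

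For a real number $\omega\ne0$ we consider the game

$$f_1=\phi+\omega\langle\mathrm ix,y\rangle,\qquad f_2=\phi-\omega\langle\mathrm ix,y\rangle. \tag{12}$$

It consists of a common convex cost and a bilinear zero-sum term. Its field $\Phi=\nabla\phi-\omega(\mathrm iy,\mathrm ix)$ is a convex gradient plus a skew linear map, and is monotone and globally Lipschitz. In the coordinates $(u,w)$,

$$\Phi_u=\nabla_u\phi-\mathrm i\omega u,\qquad \Phi_w=\nabla_w\phi+\mathrm i\omega w.$$

Thus $\Phi(0)=0$ and $J(0)=\mathrm{diag}(-\mathrm i\omega,1+\mathrm i\omega)$, so the game is regular.

### 3.3. Instability of the schemes

Given $p$ with $\Delta\ne0$, we choose $\omega$ such that

$$\Delta\omega>0,\qquad |\sigma-1|\,|\omega|\le|\Delta|/240. \tag{13}$$

For AEM we may take $\omega=1/120$. We set $V(z)=|u|^2-|w|^2$ and

$$\Omega=\{\|z\|\le2,\ |w|\le\tfrac14,\ V(z)\ge\tfrac14\},\qquad \Omega_0=\{z\in\Omega:\ V(z)\ge\tfrac12\}.$$

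The set $\Omega_0$ has nonempty interior, and $\|z\|\ge1/2$ on $\Omega$. The parameter $\mu$ in the next lemma will be used for strongly monotone games.

**Lemma 3.4** *Let $\Phi$ be the field of (12), with $\omega$ as in (13), and let $K>0$. There are $\bar\alpha\in(0,1]$ and $c>0$ with the following property. Suppose that $0\le\mu\le\bar\alpha$, $0<\alpha_k\le\bar\alpha$, $z^{(0)}\in\Omega_0$, and that*

$$\|z^{(k+1)}-z^{(k)}+\alpha_k\Phi(z^{(k)})-\alpha_k^2(J_p\Phi)(z^{(k)})\|\le K(\alpha_k^3+\alpha_k\mu) \tag{14}$$

*whenever $z^{(0)},\dots,z^{(k)}\in\Omega$. Then $z^{(k)}\in\Omega$ for all $k$ with $k\mu^2\le c$.*

*Proof.* Consider one step from $z\in\Omega$ to $z^+$, and put $\tau=\alpha^3+\alpha\mu$. We decrease $\bar\alpha$ as needed, and all constants are independent of $\mu$.

First we show that $\|z^+\|\le2$. This is clear if $\|z\|\le1$, since $z^+-z=O(\alpha)$. If $\|z\|\ge1$, then $\langle\Phi,z\rangle=32\|z\|^2\ge32$, and

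$$\|z^+\|^2\le\|z\|^2-64\alpha+C\alpha(\alpha+\mu)\le\|z\|^2.$$

Next, Lemma 3.3 gives $\langle\Phi_w,w\rangle\ge|w|^2$ and $|\Phi_w|\le C|w|$. Hence, by Young's inequality,

$$|w^+|^2\le(1-2\alpha)|w|^2+C\alpha^2|w|+C\tau\le(1-\alpha)|w|^2+C\tau. \tag{15}$$

Since $C\tau\le\alpha/16$ for small $\bar\alpha$, we obtain $|w^+|\le1/4$.

It remains to estimate $V(z^+)$. If $\|z\|^2>3/4$, then $V(z)=\|z\|^2-2|w|^2>5/8$, and so $V(z^+)\ge1/2$.

Suppose now that $\|z\|^2\le3/4$. Then $\phi=\phi_0$ and $\langle\Phi_u,u\rangle=q(w\bar u)\le|w|^2/5$. Thus

$$|u^+|^2\ge|u|^2-\tfrac25\alpha|w|^2+\alpha^2H(u,w)-C\tau,\qquad H=|\Phi_u|^2+2\langle(J_p\Phi)_u,u\rangle. \tag{16}$$

We evaluate $H$ at $w=0$. There $\nabla\phi=0$, and in the original coordinates

$$\Phi_1=\Phi_2=-\frac{\mathrm i\omega u}{\sqrt2},\qquad J_{11}=J_{22}=\tfrac12G(u),\qquad J_{12}=J_{21}=-\tfrac12G(u)-\mathrm i\omega.$$

It follows that

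$$(J_p\Phi)_u=\frac1{\sqrt2}\sum_{j,l}p_{jl}J_{jl}\Phi_l=\frac{\Delta\omega}4G(u)(\mathrm iu)-\frac{\sigma\omega^2}2u.$$

By (11),

$$H(u,0)=\frac{\Delta\omega}{30}|u|^4-(\sigma-1)\omega^2|u|^2. \tag{17}$$

Since $|u|^2\ge1/4$, condition (13) gives $H(u,0)\ge h\equiv\Delta\omega/960>0$. The function $H$ is smooth, so $H(u,w)\ge h-C|w|$. Young's inequality turns (16) into

$$|u^+|^2\ge|u|^2-\alpha|w|^2+h\alpha^2-C\tau.$$

Subtracting (15), we find a constant $C_0>0$ such that

$$V(z^+)\ge V(z)+\tfrac h2\alpha^2-C\alpha\mu\ge V(z)-C_0\mu^2.$$

In both cases $V(z^+)\ge\min\{1/2,\,V(z)-C_0\mu^2\}$. By induction, $V(z^{(k)})\ge1/2-C_0k\mu^2$ and $z^{(k)}\in\Omega$ as long as $k\mu^2\le1/(4C_0)$. $\square$

Formula (17) shows the mechanism. For $\sigma>1$, anticipation damps the rotation by a term of order $\omega^2$. When $\Delta\ne0$, the Hessian of the common cost adds a term of order $|\omega|$, which pushes outwards and prevails for slow rotations.

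*Proof of Theorem 1.* Sufficiency is Theorem 2 i). If $\Delta\ne0$, then (5) implies (14) with $\mu=0$. By Lemma 3.4, the iterates started in $\Omega_0$ remain at distance at least $1/2$ from the equilibrium for all sufficiently small stepsizes.

The remaining case is $\sigma<1$. Take $x,y\in\mathbb R$ and the regular monotone game

$$f_1=\chi(\|z\|^2-2)+xy,\qquad f_2=\chi(\|z\|^2-2)-xy.$$

Since $\langle\Phi,z\rangle=2\|z\|^2$ for $\|z\|^2\ge3$, the disc of radius 2 is invariant for small $\alpha$. On this disc $\|T_\alpha(z)-z\|\le C\alpha\|z\|$, so nonzero iterates remain nonzero.

On the unit disc $\Phi=(y,-x)$. There (5) shows that the positive definite form $Q=\|z\|^2+\alpha(p_{12}-p_{21})xy$ satisfies

$$Q(T_\alpha(z))=Q(z)+(1-\sigma)\alpha^2\|z\|^2+O(\alpha^3\|z\|^2)\ge Q(z).$$

Hence no nonzero orbit in the disc of radius 2 tends to the origin. $\square$

Lemma 3.4 also applies to schemes with memory. The optimistic gradient method converges on monotone Lipschitz problems for small stepsizes [21]. Its alternating version, with $z^{(-1)}=z^{(0)}$, is

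$$
\begin{aligned}
y^{(k+1)}&=y^{(k)}-\alpha\big(2\Phi_2(z^{(k)})-\Phi_2(z^{(k-1)})\big),\\
x^{(k+1)}&=x^{(k)}-\alpha\big(2\Phi_1(x^{(k)},y^{(k+1)})-\Phi_1(x^{(k-1)},y^{(k)})\big).
\end{aligned}
$$

While the iterates lie in $\Omega$, we have $z^{(k)}-z^{(k-1)}=-\alpha\Phi(z^{(k)})+O(\alpha^2)$ for $k\ge1$. Taylor's formula then gives (14) for $k\ge1$, with $\mu=0$ and $(p_{11},p_{12},p_{21},p_{22})=(1,2,1,1)$, so that $\Delta=1$. If $z^{(0)}$ is interior to $\Omega_0$ and $\alpha$ is small, then $z^{(1)}\in\Omega_0$ and the method fails.

## 4. Application to the alternating extragradient method

### 4.1. Lower bounds

**Corollary 1** *There are constants $L,c,\mu_0>0$, a bounded nonempty open set $U\subset\mathbb R^3\times\mathbb R^2$, and $C^\infty$ games indexed by $\mu\in[0,\mu_0]$, with the following properties. Each game is regular with equilibrium $0$, and its field is $L$-Lipschitz and $\mu$-strongly monotone (monotone if $\mu=0$). If AEM starts in $U$, with any constant stepsize or with any stepsize sequence in $(0,2/L]$, then*

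$$\|z^{(k)}\|\ge\tfrac12\qquad\text{whenever } k\mu^2\le c.$$

*For $\mu=0$ this holds for every $k$.*

*Proof.* Take (12) with $\omega=1/120$ and add $\frac\mu2\|z\|^2$ to both losses. The expansion (5) for AEM is uniform in $\mu\in[0,1]$, and its terms differ from those for $\mu=0$ by $O(\alpha\mu)$. Hence (14) holds with $K$ independent of $\mu$. Let $\bar\alpha$ and $c$ be given by Lemma 3.4, and set $\mu_0=\bar\alpha$.

Give the first player one more real variable $\xi$, and add $\xi^2/\bar\alpha$ to $f_1$. This variable is decoupled from the others and satisfies

$$\xi^{(k+1)}=(1-2\alpha_k/\bar\alpha)\,\xi^{(k)}.$$

Let $L\ge2/\bar\alpha$ be a common Lipschitz constant of the fields. Define $U$ by requiring that $1<\xi<2$ and that the other variables lie in the interior of $\Omega_0$.

Lemma 3.4 covers all stepsize sequences in $(0,\bar\alpha]$, and this interval contains $(0,2/L]$. A constant stepsize $\alpha>\bar\alpha$ gives $|\xi^{(k)}|>1$ for all $k$. $\square$

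In particular, no tightening of the test (3) extends Theorem 1 of [1] to monotone games. Given $\alpha_{max}$ and $\epsilon$, multiply the losses of the game with $\mu=0$ by a sufficiently small positive constant. Then every stepsize in $(0,\alpha_{max}]$ passes (3), and no sequence of such stepsizes leads from $U$ to the equilibrium.

For $\mu>0$ and $\kappa=L/\mu$, Corollary 1 shows that a fixed reduction of the error can require order $\kappa^2$ iterations. The extragradient method requires $O(\kappa)$ [22].

The exponent 2 is sharp. On any $\mu$-strongly monotone, $L$-Lipschitz game and for $\alpha L\le1$, one step of (2) differs from $z-\alpha\Phi(z)$ by at most $3\alpha^2L^2\|z-z^*\|$. Moreover,

$$\|z-\alpha\Phi(z)-z^*\|\le(1-\alpha\mu+\tfrac12\alpha^2L^2)\|z-z^*\|.$$

With $\alpha=\mu/(8L^2)$, AEM therefore contracts the error by the factor $1-1/(16\kappa^2)$. Its worst-case dependence on $\kappa$ is that of the plain gradient method.

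### 4.2. A reflected variant

Replace the last line of (2) by

$$y^{(k+1)}=y^{(k)}-\alpha_k\Phi_2\big(x^{(k+1)},\,y^{(k)}+\theta(\bar y^{(k)}-y^{(k)})\big),\qquad\theta\in\mathbb R. \tag{18}$$

The choice $\theta=0$ is AEM, while $\theta=1$ uses the most recent values of both variables.

**Corollary 2** *The scheme (18) is universally convergent if and only if $\theta=2$. No explicit scheme (6) with fewer than three partial gradients is universally convergent.*

*Proof.* By (7), the scheme (18) has type $(0,1,1,\theta)$. Thus $\sigma=2$ and $\Delta=2-\theta$, and Theorem 1 applies.

An explicit scheme needs at least one partial gradient for each player. If it uses exactly one for each, (7) gives $p_{11}=p_{22}=0$, so that $\Delta=\sigma$. Then either $\Delta\ne0$ or $\sigma=0$, and the scheme fails by Theorem 1. $\square$

The last gradient must therefore be evaluated at the reflected point $2\bar y^{(k)}-y^{(k)}$. Since $p_{12}=p_{21}$ for this scheme, Theorem 2 ii) also allows its stepsizes to be chosen adaptively in any interval $[\alpha_{min},\bar\alpha]$ with $\alpha_{min}>0$.

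### 4.3. Saddle-point problems with two primal blocks

The same obstruction occurs for convex–concave problems if the Gauss–Seidel idea is applied once more. Let $x=(x_1,x_2)$, and replace the primal step of AEM by a sweep over the two blocks:

$$
\begin{aligned}
\bar y&=y+\alpha\nabla_yF(x,y),\\
x_1^+&=x_1-\alpha\nabla_{x_1}F(x_1,x_2,\bar y),\\
x_2^+&=x_2-\alpha\nabla_{x_2}F(x_1^+,x_2,\bar y),\\
y^+&=y+\alpha\nabla_yF(x^+,y).
\end{aligned} \tag{19}
$$

**Theorem 3** *Let $x_1,x_2,y\in\mathbb R^2$, $\omega=1/240$, and*

$$F(x,y)=\phi(x_1,x_2)+\tfrac{\omega}{\sqrt2}\langle x_1+x_2,y\rangle,$$

*with $\phi$ as in Lemma 3.3. The function $F$ is convex–concave, has a Lipschitz gradient, and has the origin as its only saddle point. For every sufficiently small $\alpha>0$, the scheme (19) has an orbit whose norm is constant and at least $1/4$.*

*Proof.* We use the coordinates $z=(u,w,y)\in\mathbb C^3$, with $u$ and $w$ formed from $x_1$ and $x_2$. The field of the problem is

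$$\Psi=(\nabla_u\phi+\omega y,\ \nabla_w\phi,\ -\omega u).$$

It is monotone and vanishes at the origin, where its Jacobian is nonsingular. The saddle point is therefore unique.

Write (19) as $T_\alpha(z)=z-\alpha\Psi_\alpha(z)$. The map $\Psi_\alpha(z)$ is smooth in $(\alpha,z)$, and $\Psi_0=\Psi$. For real $r\in[1/4,3/4]$ we solve

$$\Psi_\alpha(z)+\nu z=0,\qquad z=(r,w,y), \tag{20}$$

for $(w,y,\nu)\in\mathbb C^3$. At $\alpha=0$ a solution is $(0,-\mathrm ir,\mathrm i\omega)$. The derivative with respect to the unknowns at this solution is

$$(\dot w,\dot y,\dot\nu)\mapsto\big(\omega\dot y+r\dot\nu,\ (G(r)+\mathrm i\omega)\dot w,\ \mathrm i\omega\dot y-\mathrm ir\dot\nu\big),$$

which is invertible. By the implicit function theorem and compactness, for small $\alpha$ equation (20) has a solution that depends continuously on $r$ and satisfies $z=(r,0,-\mathrm ir)+O(\alpha)$ uniformly. For this solution $T_\alpha(z)=(1+\alpha\nu)z$.

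Expand $T_\alpha(z)=z-\alpha\Psi(z)+\alpha^2Z(z)+O(\alpha^3)$. At the solution of (20) we have $\langle\Psi,z\rangle=\langle\nabla\phi,x\rangle=O(|w|^2)=O(\alpha^2)$. Hence

$$\|T_\alpha(z)\|^2-\|z\|^2=\alpha^2\big(\|\Psi\|^2+2\langle Z,z\rangle\big)\big|_{(r,0,-\mathrm ir)}+O(\alpha^3).$$

At the point $(r,0,-\mathrm ir)$ we have $\|\Psi\|^2=2\omega^2r^2$, and $Z$ is the sum of three terms:

- the use of $\bar y$ contributes $-\omega^2u$ to the $u$ component;
- the use of $x^+$ in the last line contributes $-\omega^2y$ to the $y$ component;
- the use of $x_1^+$ in the third line contributes $-\frac12G(r)\nabla_{x_1}F=\frac{\omega}{2\sqrt2}G(r)(\mathrm ir)$ to the $x_2$ component.

Since $x_2=r/\sqrt2$, formula (11) gives $\langle Z,z\rangle=-2\omega^2r^2+\omega r^4/60$. Therefore

$$\|T_\alpha(z)\|^2-\|z\|^2=\alpha^2\,\frac{\omega r^2}{30}\Big(r^2-\frac14\Big)+O(\alpha^3).$$

For small $\alpha$ this quantity is negative at $r=1/4$ and positive at $r=3/4$. At some intermediate $r$ we thus have $|1+\alpha\nu|=1$. The map $T_\alpha$ commutes with multiplication by complex numbers of modulus one, so the orbit of the corresponding point is $z^{(k)}=(1+\alpha\nu)^kz$. $\square$

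## 5. Conclusions

The convergence theorem for AEM extends neither to monotone games nor to a Gauss–Seidel splitting of the primal variable, however small the stepsize. On strongly monotone games, with constant stepsizes or stepsizes at most $2/L$, the method has the same worst-case order $\kappa^2$ as the gradient method. These statements concern the iterates themselves and not their averages.

For unconstrained regular games, the condition $p_{11}+p_{22}=p_{12}+p_{21}>1$ characterizes the schemes of the form (5) that always converge for small constant stepsizes, apart from the undecided case in which both sums equal one. A reflection in the last step of AEM meets this condition with the least number of partial gradients possible for an explicit scheme.

Our convergence proof does not treat active constraints, and its stepsize threshold depends on the game and on the starting point. It remains open whether the reflected method admits a threshold that depends only on the Lipschitz constant.
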